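# On the Value of a Second Modality in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-modal contrastive learning replaces labels by captions, and its advantage over single-modal learning has been attributed to the high quality of the captions. We ask how many labels a set of captions is worth, whatever their quality. For modalities that are conditionally independent given the class, we obtain the exchange rate
$$n_{\rm eff}=\min\{n,\ (n\tilde A)^2\},$$
where $n$ is the number of pairs and $\tilde A$ is the kernel-target alignment of the caption features. For any smooth image network with a small initial output, one pass of label-free SGD on the high-temperature InfoNCE loss follows supervised population gradient descent. The error bound is that of $n_{\rm eff}$ true labels, up to logarithmic factors, and it holds in the feature learning regime. When both encoders are linear in arbitrary features, $\tilde O(1/A^2+1/(A\tilde A))$ pairs suffice, where $A$ is the image alignment. In a Gaussian signal-noise model no algorithm improves on this, and every single-modal algorithm stays at chance. In particular, the image encoder can learn from captions that no method can yet classify better than chance. Reusing the data can destroy this effect and square the number of pairs required.

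## 1 Introduction

Contrastive pre-training on image-caption pairs, as in CLIP [2], produces transferable representations without class labels. Controlled experiments show that its advantage over single-modal pre-training depends on both the number and the descriptiveness of the captions [3].

Huang et al. [1] explained this advantage through cooperation between modalities. In a signal-noise model with a ReLU encoder, a caption signal at least $2.66$ times stronger than the image signal lifts the image encoder out of noise memorization. Their analysis uses labels to select negatives, and it treats one architecture at one scale of the signal-to-noise ratio. It leaves open how much supervision a second modality supplies, and whether that modality has to be the better one.

A natural guess is that the caption encoder must learn before it can teach. A caption encoder with alignment $\tilde A$ needs about $1/\tilde A^2$ examples to learn, even from true labels. We show that teaching starts at the square root of this number. Our contributions are as follows.

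- **An exchange rate for general networks.** Label-free contrastive SGD reproduces supervised training of a smooth image network, with the accuracy guaranteed by $n_{\rm eff}$ labels (Theorem 4.2). The class-conditional distributions are subject only to second-moment conditions.
- **A product law.** For linear heads on arbitrary features, cooperation succeeds from Gaussian initialization once $nA\tilde A$ exceeds a polylogarithmic factor (Theorem 4.4). No ordering of $A$ and $\tilde A$ is needed.
- **A converse.** Gaussian captions carry at most $2n_{\rm eff}$ nats about their labels, so the resulting sample complexity is optimal among all algorithms (Theorem 4.5).
- **The cost of noise memorization.** Full-batch training can need quadratically more pairs than one pass (Proposition 4.6).

## 2 Related Work

**Theory of Multi-modal Contrastive Learning.** Nakada et al. [4] relate linear contrastive learning to the SVD of a cross-covariance matrix. Their sample requirement grows with the sum of the effective ranks of the two modalities. Ren and Li [5] study training dynamics, and Kamai et al. [8] give a phase diagram for alignment under correlated nuisance. The guarantees in [6, 7] pass through a near-optimal population loss, which is unavailable when fresh captions cannot be classified. The observation that a conditionally independent view acts as a noisy label is due to Blum and Mitchell [9].

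**Unbalanced Spectral Estimation.** Geometric-mean thresholds are known in special models, and these are the closest precedents for Theorem 4.4. Feldman, Perkins and Vempala [11] obtain one for bipartite block models by power iteration on fresh subsamples. The use of fresh samples to beat the SVD is their idea. Florescu and Perkins [12] find the sharp threshold in that model and analyze the failure of the plain SVD. Cai and Zhang [13] prove one-sided rates of the same two-term form for matrix denoising and Gaussian canonical correlation analysis. We obtain the law for general distributions and spectra, for contrastive SGD itself, and for a nonlinear image network.

**Stochastic Approximation.** General bounds for streaming PCA and CCA [14, 15, 16] scale, in our setting, with the larger trace or the total dimension. Our use of the Gaussian initialization in Appendix D follows the one-step power method viewpoint of [14]. Dimension-free tracking of supervised SGD over bounded horizons appears in [17].

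## 3 Problem Setting

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For a random vector or matrix, $\operatorname{Var}(v)=\mathbb E\|v-\mathbb Ev\|^2$. Logarithms are natural.

**Data Model.** A hidden label $y$ takes $K+1$ values, each with probability at least $1/\Lambda$. The image $x$ and the caption $\tilde x$ are independent given $y$. The learner sees $n$ independent pairs and no labels.

Let $\tilde\phi(\tilde x)$ be any finite-dimensional, square-integrable feature vector, with covariance $\tilde\Sigma$. We assume that the between-class covariance $\operatorname{Cov}(\mathbb E[\tilde\phi\mid y])$ has rank $K$. We scale $\tilde\phi$ so that the smallest nonzero eigenvalue of this matrix is $1$, and let $\tilde U$ be an orthonormal basis of its range. Define
$$\tilde A=1/\|\tilde\Sigma\|\le 1,\qquad n_{\rm eff}=\min\{n,(n\tilde A)^2\},$$
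and let $\kappa$ be an upper bound on $\|\tilde U^\top\tilde\Sigma\tilde U\|_{\rm op}$. For two balanced classes, $\tilde A$ is the centered version of the kernel-target alignment [10].

### 3.1 Multi-modal Contrastive Learning

The encoders are $f_\theta(x)\in\mathbb R^m$ and $g(\tilde x)=\tilde W^\top\tilde\phi(\tilde x)\in\mathbb R^m$. On a batch of $B\ge2$ pairs, put $S_{ij}=\langle f_\theta(x_i),g(\tilde x_j)\rangle/\tau$ and
$$\mathcal L=-\frac1{2B}\sum_{i=1}^B\Big(\log\frac{e^{S_{ii}}}{\sum_je^{S_{ij}}}+\log\frac{e^{S_{ii}}}{\sum_je^{S_{ji}}}\Big).$$
*One-pass SGD* takes $T=n/B$ steps, each on a fresh batch:
$$(\theta,\tilde W)\leftarrow(\theta,\tilde W)-\eta\,\tfrac{\tau B}{B-1}\nabla\mathcal L. \tag{1}$$
Our training results hold for all sufficiently large temperatures $\tau$. The number of steps and of pairs does not depend on $\tau$.

### 3.2 Single-modal Learning and Downstream Task Evaluation

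A single-modal algorithm is any randomized procedure that sees only images. This includes every augmentation, loss and architecture.

We compare the learned embedding with a supervised reference embedding in mean square. Suppose that the mean squared distance is $\varepsilon^2$, and that a linear head of unit norm classifies the reference with margin $t$ outside an event of probability $e_0$. By Markov's inequality, the same head has error at most $e_0+O(\varepsilon^2/t^2)$ on the learned embedding.

## 4 Main Results

Encode the label as $c(y)=\tilde U^\top(\mathbb E[\tilde\phi\mid y]-\mathbb E\tilde\phi)\in\mathbb R^K$. For a head $b\in\mathbb R^{K\times m}$, define
$$a(\theta)=\mathbb E[c(y)f_\theta(x)^\top],\qquad \Phi(\theta,b)=\langle b,a(\theta)\rangle.$$
The *supervised trajectory* $(\bar\theta_t,\bar b_t)$ is gradient descent on the correlation loss $-\Phi$, with step size $\eta$, started at $(\theta_0,0)$. It uses true labels and infinite data.

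**Assumption 4.1.** The map $\theta\mapsto f_\theta(x)$ is continuously differentiable, and for some $\ell\ge1$ and $G\ge2$:

1. $\mathbb E\|\partial_ef_\theta\|^2\le\ell^2$ and $\mathbb E\|\nabla_\theta f_\theta\|^2\le G^2$ for all $\theta$ and all unit directions $e$.
2. The derivative $Da$ is $\ell$-Lipschitz in operator norm, and $\sigma:=\|Da(\theta_0)\|_{\rm op}\ge1/\ell$.
3. The initial signal $\rho_0:=\|a(\theta_0)\|$ satisfies $0<\rho_0\le G^{-2}$ and $\operatorname{Var}(f_{\theta_0})\le G^2\rho_0^2$.

In (1), dimension enters only through $G$. Condition (2) says that the supervised problem is smooth and has a nonvanishing initial gradient. Condition (3) asks for a small output with the correlation of a random guess, so it is not a warm start. Indeed, perturb a network with constant output by $\mathcal N(0,\sigma_0^2I)$. For small $\sigma_0$, with probability $0.99$, we get $\rho_0\gtrsim\sigma_0$ and $\operatorname{Var}(f_{\theta_0})\lesssim\sigma_0^2G^2$. This gives (3) after enlarging $G$ by a constant factor.

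**Theorem 4.2 (Exchange Rate).** *Suppose Assumption 4.1 holds. Fix a horizon $R\ge1$ and put $L=\log(R/\rho_0)$. There is $C=C(K,\Lambda,\kappa,m,\ell,R)$ with the following property. Let $\delta\in(0,1)$, $T\ge CL$ and $n_{\rm eff}\ge CG^2L^3/\delta$. Choose $\eta$ so that $\rho_0(1+\eta\sigma)^T=R$, and run (1) from $(\theta_0,0)$. For all sufficiently large $\tau$, with probability at least $1-\delta$,*
$$\max_{t\le T}\|\theta_t-\bar\theta_t\|^2\le\frac{CL^3}{\delta}\cdot\frac{G^2}{n_{\rm eff}} .$$

The standard bound for supervised SGD with $N$ labels over a bounded horizon is $O(G^2/N)$. Theorem 4.2 gives this bound with $N=n_{\rm eff}$. By Assumption 4.1(1), it also controls $\mathbb E\|f_{\theta_t}-f_{\bar\theta_t}\|^2$. The horizon can cover any fixed amount of supervised training, as the next statement makes explicit.

**Proposition 4.3 (Two Classes).** *In Theorem 4.2, let $y$ be uniform on $\{\pm1\}$ and $m=1$. Name the classes so that $\mathbb E[yf_{\theta_0}]>0$. Then $\bar\theta_t$ is gradient descent on $-\mathbb E[yf_\theta(x)]$, with step sizes in $[0,1/\ell]$ whose sum is at least $c_1\log R-c_2$. The constants $c_1,c_2>0$ depend only on $\ell$ and $\kappa$.*

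For example, if $f_\theta$ is the $\tanh$ of a network output, this is supervised training with the sigmoid loss.

For a linear image encoder $f=W^\top\phi(x)$, the trace bound $G^2$ can be replaced by a Frobenius norm, and both encoders can start at random. Normalize $\phi$ and define $\Sigma$, $U$ and $A$ as for captions, with the same $K$ and $\kappa$. The reference embedding is $U^\top\phi$, the projection onto the differences of class means.

**Theorem 4.4 (Product Law).** *Let $m\ge K$ and $\delta\in(0,1)$, and initialize $W$ and $\tilde W$ with independent standard Gaussian entries. Put $L=\log\big(n(A\operatorname{tr}\Sigma+\tilde A\operatorname{tr}\tilde\Sigma)/\delta\big)$. There is $C=C(K,\Lambda,\kappa)$ with the following property. If $B\le n/(CL)$ and*
$$nA\tilde A\ge CL^2/\delta,$$
*then there is a step size such that, for all sufficiently large $\tau$, one-pass SGD on at most $n$ pairs satisfies, with probability at least $1-\delta$,*
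$$\min_{\Psi\in\mathbb R^{m\times K}}\operatorname{Var}\big(\Psi^\top f(x)-U^\top\phi(x)\big)\le\frac{CL^2}{\delta}\cdot\frac1{A^2n_{\rm eff}} .$$

Thus mean squared error $\varepsilon^2$ is reached with $\tilde O\big(1/(\varepsilon A)^2+1/(\varepsilon A\tilde A)\big)$ pairs. The first term is the usual bound for estimating the class means from labels. The second is the extra cost of having captions instead.

For the converse, let $y$ be uniform on $\{\pm1\}$ and consider the captions
$$\tilde x=y\tilde\mu+\tilde\xi,\qquad\tilde\xi\sim\mathcal N(0,I_{\tilde d}),\qquad \tilde\phi=\tilde x/s. \tag{2}$$
Here $\tilde\mu$ is uniform on the sphere of radius $s$, with $1\le s^2\le\tilde d^{1/2}$. For each value of $\tilde\mu$ we may take $\kappa=2$, and $s^4/(4\tilde d)\le\tilde A^2\le s^4/\tilde d$.

**Theorem 4.5 (Converse).** *Under (2), the following hold.*

1. *$I(y_{1:n};\tilde x_{1:n})\le2n_{\rm eff}$.*
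2. *Let $x\sim\mathcal N(0,I_d)$ and $y=\operatorname{sign}\langle u,x\rangle$, where $u$ is a uniform unit vector independent of $\tilde\mu$. Every classifier $h:\mathbb R^d\to\{\pm1\}$ computed from $n$ pairs satisfies*
$$\mathbb E\big[(\mathbb E_x[yh(x)])^2\big]\le(8n_{\rm eff}+2)/d .$$
*For a single-modal algorithm with any number of images, the bound is $2/d$.*
3. *Given $n$ labeled captions, a fresh caption carries at most $8n\tilde A^2$ nats about its label.*

In part 2, linear features have $A\asymp d^{-1/2}$. Reaching a fixed small error therefore takes $\tilde\Theta\big(d+\sqrt{d\tilde d}/s^2\big)$ pairs, and contrastive SGD is optimal up to logarithms. When $\tilde A$ is polynomially smaller than $A$, this happens with $n\tilde A^2\to0$. By part 3, every caption classifier is then still at chance.

**Proposition 4.6 (Noise Memorization).** *Use (2) with $s=1$. Let $\phi(x)=(y,2\zeta)$ with an independent uniform sign $\zeta$, let $m=1$, and initialize as in Theorem 4.4. Run (1) with the full training set as the batch at every step. Suppose $n\to\infty$ and $n/\tilde d\to0$. For any step size, any number of steps and sufficiently large $\tau$, with probability at least $1/2-o(1)$, every threshold classifier on $f$ has error at least $1/4$.*

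On this instance, one pass reaches zero error with $\tilde O(\tilde d^{1/2})$ pairs by Theorem 4.4.

## 5 Proof Roadmap

### 5.1 Proof Sketch for the Exchange Rate

**Signal learning.** Decompose the caption weights as $\tilde W=\tilde Ub+N$ with $\tilde U^\top N=0$. By conditional independence, the expected update of $(\theta,b)$ is exactly the supervised update, however large $N$ is.

**Noise accumulation.** The component $N$ is a martingale. Up to logarithms, its contribution to the variance of the caption embedding is at most $1/(n\tilde A^2)$ times the squared signal scale. Fresh batches average this noise a second time in the image encoder. This gives
$$\frac1n\Big(1+\frac1{n\tilde A^2}\Big)\asymp\frac1{n_{\rm eff}}.$$

**Leaving the saddle.** Training starts near a saddle, where errors are amplified by $1/\rho_0$, and the initial noise can exceed the initial signal by a factor $G$. However, only boundedly many directions are amplified. We control these directions and their complement on two different scales (Appendix C).

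### 5.2 Proof Sketch for the Product Law

We measure the signal in weight space and the noise in function space, weighting the two modalities by $A$ and $\tilde A$. In this seminorm, each window of training is a small perturbation of its mean. The Gaussian initialization can still be large in the seminorm. We therefore split the iterate into a part that follows the evolved signal subspace and a remainder that grows at a strictly slower rate (Appendix D).

## 6 Examples

**Feature learning.** Let $f_\theta(x)=\tanh\big(M^{-1}\sum_{r\le M}\pm\psi(\sqrt M\langle\theta_r,x\rangle)\big)$, with fixed signs and bounded $\psi',\psi''$. This is a two-layer network in mean-field scaling. If $x\in\mathbb R^d$ and $\|\mathbb Exx^\top\|_{\rm op}=O(1)$, the upper bounds in Assumption 4.1(1) and (2) hold with $\ell=O(1)$ and $G^2=O(d)$ at every width. When the conditions on $\theta_0$ also hold, $\tilde O(d+\sqrt d/\tilde A)$ pairs reproduce any bounded stretch of supervised training.

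**The data of [1].** Take $\phi$ proportional to the sum of the two patches. Then $A\asymp\min\{1,\|\mu\|^2/(\sigma_\xi^2\sqrt d)\}$, which is of order one under the assumptions of [1]. Theorem 4.4 needs only $\|\tilde\mu\|\ge d^{-1/4}\|\mu\|$ times a polylogarithmic factor, in place of $\|\tilde\mu\|\ge2.66\|\mu\|$. Our encoder, algorithm and in-distribution evaluation differ from theirs.

**XOR signals.** Let an image have $k$ standard Gaussian patches in $\mathbb R^d$, with $y=\prod_j\operatorname{sign}\langle u_j,x_j\rangle$. Let a caption have $l\ge k$ such patches. Tensor-product features give $A\asymp d^{-k/2}$ and $\tilde A\asymp d^{-l/2}$, so $\tilde O(d^{(k+l)/2})$ pairs suffice. This is the rate of the specialized polynomial-time estimators for higher-order CCA discussed in [18]. Trace-based bounds give $d^l$.

## 7 Conclusions

A second modality need not be better than the first, or even learnable from the available data. Its value in labels grows quadratically with the number of pairs, until each caption is worth about one label. One pass of contrastive SGD realizes this value for general smooth image networks, and in the Gaussian model no algorithm extracts more.

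# Appendix

## A Limitations

We assume conditional independence and a caption encoder that is linear in its trainable parameters. The temperature must be large, so we do not describe the low-temperature phase of training. The step size in Theorem 4.2 is tuned using population quantities, and its constant depends on the horizon. The converse is proved for the family (2), and is not claimed for every feature map.

## B Preliminary Lemmas

The symbol $\lesssim$ hides constants with the dependence stated in the relevant theorem. For functions $F(x)$ and $\tilde F(\tilde x)$, define
$$\widehat{\operatorname{Cov}}(F,\tilde F)=\frac1{B-1}\sum_i(F_i-\bar F)(\tilde F_i-\bar{\tilde F}).$$
Bars denote batch means. The product may be an inner, outer or matrix-vector product.

The first lemma is the familiar high-temperature limit [19].

**Lemma B.1.** *Fix the data, the initialization and the number of steps. As $\tau\to\infty$, the iterates of (1) converge to those of gradient ascent, with step size $\eta$, on the inner-product covariance $\widehat{\operatorname{Cov}}(f_\theta,g)$.*

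*Proof.* At $S=0$ we have $\partial\mathcal L/\partial S_{ij}=-(\mathbf 1_{i=j}-1/B)/B$. Hence $-\frac{\tau B}{B-1}\nabla\mathcal L$ converges to the continuous map $\nabla\widehat{\operatorname{Cov}}(f_\theta,g)$, uniformly on bounded parameter sets. Induct on the number of steps. ∎

By Fatou's lemma, an open condition that holds for the limiting iterates with probability $1-\delta/2$ holds for large $\tau$ with probability $1-\delta$. We therefore work with the limiting iterates. Enlarging $C$ makes the conclusions strict, and hence open.

**Lemma B.2.** *The estimator $\widehat{\operatorname{Cov}}(F,\tilde F)$ is unbiased, and*
$$\operatorname{Var}\big(\widehat{\operatorname{Cov}}(F,\tilde F)\big)\le\nu\operatorname{Var}(F)\operatorname{Var}(\tilde F),\qquad\nu:=8\Lambda/B.$$

*Proof.* Center $F$ and $\tilde F$. Conditional independence and the bound $\mathbb E[\|F\|^2\mid y]\le\Lambda\operatorname{Var}(F)$ give
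$$\mathbb E\|F\|^2\|\tilde F\|^2\le\Lambda\operatorname{Var}(F)\operatorname{Var}(\tilde F).$$
The estimator is the U-statistic with kernel $k=\frac12(F_1-F_2)(\tilde F_1-\tilde F_2)$. An order-two U-statistic has variance at most $\frac2B\operatorname{Var}(k)$ [20]. Finally,
$$\mathbb E\|k\|^2\le\mathbb E\big[(\|F_1\|^2+\|F_2\|^2)(\|\tilde F_1\|^2+\|\tilde F_2\|^2)\big]\le4\Lambda\operatorname{Var}(F)\operatorname{Var}(\tilde F).\qquad∎$$

Let $\tilde P=I-\tilde U\tilde U^\top$. The alignment enters through the bound
$$\operatorname{Var}(\tilde\Sigma^{1/2}\tilde P\tilde\phi)=\operatorname{tr}(\tilde\Sigma\tilde P\tilde\Sigma\tilde P)\le\tilde A^{-2}. \tag{3}$$
The same bound holds for images, with $P=I-UU^\top$.

## C Exchange Rate: Proof of Theorem 4.2

Put $\gamma=\eta\sigma=e^{L/T}-1\le2L/T\le2$, and note that $1/\ell\le\sigma\le\sup_\theta\|Da\|_{\rm op}\le\sqrt\kappa\,\ell$. Define two scales:
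$$\rho_t=\rho_0(1+\gamma)^t,\qquad\hat\rho_t=\rho_t+G\rho_0^{3/4}\rho_t^{1/4}.$$
Sum geometric series, using $\rho_T=R$ and $\rho_0\le G^{-2}$. This gives $\hat\rho_T\lesssim1$ and
$$\sum_{j<t}\eta\hat\rho_j^2\lesssim\hat\rho_t^2,\qquad\sum_{t<T}\eta\Big(\hat\rho_t+\frac{\hat\rho_t^2}{\rho_t}\Big)\lesssim1,\qquad\sum_{t<T}\eta\frac{\hat\rho_t^2}{\rho_t^2}\lesssim L+G^2. \tag{4}$$

Write $b_t=\tilde U^\top\tilde W_t$, $N_t=\tilde P\tilde W_t$ and $z_t=(\theta_t-\theta_0,b_t)$. Define $\bar z_t$ in the same way, and regard $\Phi$ as a function of $z$. Conditional independence gives $\operatorname{Cov}(\tilde\phi,f_\theta)=\tilde Ua(\theta)$. Therefore
$$z_{t+1}=z_t+\eta\nabla\Phi(z_t)+\eta\xi_t,\qquad N_{t+1}=N_t+\eta\widehat{\operatorname{Cov}}(\tilde P\tilde\phi,f_{\theta_t}),$$
where $\xi_t$ and the increment of $N_t$ both have conditional mean zero.

### C.1 The Supervised Trajectory

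**Lemma C.1.** *For $t\le T$ we have $\|\bar z_t\|\lesssim\rho_t$. Moreover, $\|\bar z_t\|\le2\rho_t/\sigma$ whenever $\rho_t\le c$, where $c>0$ depends only on $\ell$.*

*Proof.* Since $\nabla\Phi=(Da(\theta)^*b,\ a(\theta))$,
$$\|\nabla\Phi(z)\|\le\rho_0+\min\{\sqrt\kappa\,\ell,\ \sigma+\ell\|z\|\}\,\|z\|.$$
Thus $u_t=\|\bar z_t\|+\rho_0/\sigma$ satisfies
$$u_{t+1}\le\big(1+\eta\min\{\sqrt\kappa\,\ell,\ \sigma+\ell u_t\}\big)u_t.$$
In particular, $u_t\le(\rho_t/\sigma)\exp(\ell\sum_{j<t}\eta u_j)$. As $\sum_{j<t}\gamma\rho_j\le\rho_t$, induction gives $u_t\le2\rho_t/\sigma$ while $\rho_t\le c$. The remaining steps have total step size $O(1+\log(R/c))$, so they multiply $u_t$ by at most a constant. ∎

### C.2 Dynamics of the Noise

Let $e_t=z_t-\bar z_t$, and let $t_*$ be the first time at which $\|e_t\|>\hat\rho_t$. For $t<t_*$, Lemma C.1 gives $\|z_t\|\lesssim\hat\rho_t$. Hence
$$\operatorname{Var}(f_{\theta_t})\le2G^2\rho_0^2+2\ell^2\|z_t\|^2\lesssim\hat\rho_t^2. \tag{5}$$
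Since $\eta\nu\lesssim L/n$, the quantity $\omega:=\eta\nu(1+\eta\nu\tilde A^{-2})$ satisfies $\omega\lesssim L^2/n_{\rm eff}$.

**Lemma C.2.** *For $t<T$ and every fixed unit vector $v$,*
$$\eta\,\mathbb E[\|\xi_t\|^2;\,t<t_*]\lesssim G^2\omega\hat\rho_t^2,\qquad\eta\,\mathbb E[\langle\xi_t,v\rangle^2;\,t<t_*]\lesssim\omega\hat\rho_t^2.$$

*Proof.* Apply Lemma B.2, (3) and (5) to the increments of the stopped martingale $\tilde\Sigma^{1/2}N_{t\wedge t_*}$. By (4),
$$\mathbb E\|\tilde\Sigma^{1/2}N_{t\wedge t_*}\|^2\lesssim\eta^2\nu\tilde A^{-2}\sum_{j<t}\hat\rho_j^2\lesssim\eta\nu\tilde A^{-2}\hat\rho_t^2.$$
On a fresh caption, $\operatorname{Var}(g_t)\le2\kappa\|b_t\|^2+2\|\tilde\Sigma^{1/2}N_t\|^2$. Therefore
$$\mathbb E[\operatorname{Var}(g_t);\,t<t_*]\lesssim(1+\eta\nu\tilde A^{-2})\hat\rho_t^2.$$
By Lemma B.2, the $\theta$-component of $\xi_t$ has conditional variance at most $\nu G^2\operatorname{Var}(g_t)$. In a fixed unit direction its conditional variance is at most $\nu\ell^2\operatorname{Var}(g_t)$. The $b$-component has conditional variance at most $\nu K\kappa\operatorname{Var}(f_{\theta_t})$. Combining these bounds proves the lemma. ∎

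Define the symmetric operator
$$H(\Delta\theta,\Delta b)=(Da(\theta_0)^*\Delta b,\ Da(\theta_0)\Delta\theta).$$
It has norm $\sigma$ and rank at most $2Km$. Let $\Pi$ be the projection onto its range. Set $\zeta_0=0$ and
$$\zeta_{t+1}=(I+\eta H)\zeta_t+\eta\xi_t\mathbf 1_{t<t_*}.$$

**Lemma C.3.** *With probability at least $1-\delta/2$, we have $\|\zeta_t\|\le\varepsilon\hat\rho_t$ for all $t\le T$, where $\varepsilon^2\asymp G^2L^3/(\delta n_{\rm eff})$.*

*Proof.* Consider
$$Y_t=\|\Pi\zeta_t\|^2/\rho_t^2+\|(I-\Pi)\zeta_t\|^2/\hat\rho_t^2.$$
The operator $I+\eta H$ has norm at most $\rho_{t+1}/\rho_t$ on the range of $\Pi$, and it is the identity on the complement. Thus the conditional expectation of $Y_{t+1}-Y_t$ is at most that of
$$\eta^2\big(\|\Pi\xi_t\|^2/\rho_t^2+\|\xi_t\|^2/\hat\rho_t^2\big)\mathbf 1_{t<t_*}.$$
By Lemma C.2, (4) and $\eta T\lesssim L$, these nonnegative terms have total expectation $O(\omega G^2L)$. Stop at the first time that $Y_t>\varepsilon^2$. Markov's inequality bounds the probability of stopping by $O(\omega G^2L/\varepsilon^2)\le\delta/2$. Finally, $\rho_t\le\hat\rho_t$. ∎

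### C.3 Completing the Proof

For $t<t_*$, put $r_t=\nabla\Phi(z_t)-\nabla\Phi(\bar z_t)-He_t$. Its two components are
$$(Da(\theta_t)-Da(\theta_0))^*(b_t-\bar b_t)+(Da(\theta_t)-Da(\bar\theta_t))^*\bar b_t$$
and
$$a(\theta_t)-a(\bar\theta_t)-Da(\theta_0)(\theta_t-\bar\theta_t).$$
Since $Da$ is Lipschitz, $\|r_t\|\lesssim\hat\rho_t\|e_t\|$.

The difference $d_t=e_t-\zeta_t$ obeys $d_0=0$ and $d_{t+1}=(I+\eta H)d_t+\eta r_t$. On the event of Lemma C.3,
$$\frac{\|d_{t+1}\|}{\rho_{t+1}}\le\big(1+O(\eta\hat\rho_t)\big)\frac{\|d_t\|}{\rho_t}+O\Big(\varepsilon\eta\frac{\hat\rho_t^2}{\rho_t}\Big).$$
By (4), $\|d_t\|\lesssim\varepsilon\rho_t$, and hence $\|e_t\|\lesssim\varepsilon\hat\rho_t$, for all $t\le t_*\wedge T$.

When $C$ is large, $\varepsilon$ is small enough that this excludes $t_*\le T$. Since $\hat\rho_T\lesssim1$, we conclude that $\max_{t\le T}\|e_t\|^2\lesssim\varepsilon^2$. ∎

### C.4 Proof of Proposition 4.3

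Choose the sign of $\tilde U$ so that $c(y)=y$, and write $a_t=a(\bar\theta_t)$. Then
$$\bar\theta_{t+1}=\bar\theta_t+\eta\bar b_t\nabla a(\bar\theta_t),\qquad\bar b_{t+1}=\bar b_t+\eta a_t.$$
Lemma C.1 and $T\ge CL$ give $\eta|\bar b_t|\le1/\ell$. Whenever $\bar b_t\ge0$, smoothness gives
$$a_{t+1}\ge a_t+\eta\bar b_t(1-\ell\eta\bar b_t/2)\|\nabla a(\bar\theta_t)\|^2.$$
By induction, $a_t$ and $\bar b_t$ are nonnegative and nondecreasing.

In the rest of the proof, constants depend only on $\ell$ and $\kappa$. While $\rho_t$ is below a small constant, the second part of Lemma C.1 gives
$$a_{t+1}\ge a_t+\eta\bar b_t\sigma^2(1-C'\rho_t).$$
Thus $v_t=a_t+\sigma\bar b_t$ satisfies $v_0=\rho_0$ and $v_{t+1}\ge(1+\gamma-C'\gamma\rho_t)v_t$. It follows that $v_t\ge\rho_t(1-C'\rho_t)$ in this range.

Consequently $v_t\gtrsim1$ at some time with $\rho_t\le1$. After a further total step size $O(1)$, monotonicity gives $\bar b_t\gtrsim1$. The steps still remaining have total size at least $\sigma^{-1}\log R-O(1)$. Summing $\eta\bar b_t$ over them proves the claim. ∎

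## D Product Law: Proof of Theorem 4.4

Let $\Delta$ be the matrix with rows $\mathbb P(y)^{1/2}(\mathbb E[\phi\mid y]-\mathbb E\phi)^\top$, and define $\tilde\Delta$ likewise. Then $\operatorname{Cov}(\phi,\tilde\phi)=\Delta^\top\tilde\Delta$. Both factors have the same $K$-dimensional column space, and their nonzero singular values lie in $[1,\sqrt\kappa]$. We may therefore choose $U$ and $\tilde U$ so that
$$\operatorname{Cov}(\phi,\tilde\phi)=US\tilde U^\top,$$
with $S$ diagonal and $I\preceq S\preceq\kappa I$.

Stack the weights as $\Theta=(W;\tilde W)$. The limiting update is
$$\Theta\leftarrow(I+\eta H_t)\Theta,\qquad H_t=\begin{pmatrix}0&\widehat{\operatorname{Cov}}(\phi,\tilde\phi)\\ \widehat{\operatorname{Cov}}(\phi,\tilde\phi)^\top&0\end{pmatrix}.$$
It acts column by column, so we keep only the first $K$ columns. Put $H=\mathbb EH_t$ and $V=(U;\tilde U)/\sqrt2$, so that $HV=VS$.

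### D.1 One Window of Training

Define
$$Q(\Theta)=A\|\Sigma^{1/2}PW\|^2,\qquad\tilde Q(\Theta)=\tilde A\|\tilde\Sigma^{1/2}\tilde P\tilde W\|^2,$$
$$\|\Theta\|_*^2=\|U^\top W\|^2+\|\tilde U^\top\tilde W\|^2+Q(\Theta)+\tilde Q(\Theta).$$
This seminorm satisfies $\|\Theta D\|_*\le\|\Theta\|_*\|D\|_{\rm op}$ and
$$\|\Theta\|_*^2=\|V^\top\Theta\|^2+\|(I-VV^\top)\Theta\|_*^2.$$

Use $J=\lceil C_0L\rceil$ windows of $T_0=\lfloor n/(BJ)\rfloor\ge\kappa$ steps each, where $C_0$ is a large constant. Set $\eta=1/T_0$ and
$$h=\frac{\eta\nu}{A\tilde A}\lesssim\frac L{nA\tilde A}.$$
Let $M$ be the product of the matrices $I+\eta H_t$ over one window. Put $\bar M=(I+\eta H)^{T_0}$ and $F=M-\bar M$.

On the span of $V$, the matrix $\bar M$ acts as $(I+\eta S)^{T_0}\succeq2I$. It preserves the orthogonal complement of this span and does not increase $\|\cdot\|_*$ there.

**Lemma D.1.** *For fixed $\Theta$, we have $\mathbb E\|F\Theta\|_*^2\lesssim h\|\Theta\|_*^2$ and*
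$$\mathbb EQ(M\Theta)\le Q(\Theta)+O(h)\big(\tilde A\|\Theta\|_*^2+\mathbb E\tilde Q(M\Theta)\big). \tag{6}$$
*The same holds with the modalities exchanged.*

*Proof.* We have $\operatorname{Var}(\tilde W^\top\tilde\phi)\le2\kappa\|\Theta\|_*^2+2\tilde Q(\Theta)/\tilde A$. Lemma B.2 and (3) then give
$$\mathbb EQ((H_t-H)\Theta)\lesssim\frac\nu{A\tilde A}\big(\tilde A\|\Theta\|_*^2+\tilde Q(\Theta)\big). \tag{7}$$
The $U$-component of the upper block of $(H_t-H)\Theta$ has second moment at most $\nu K\kappa\operatorname{Var}(\tilde W^\top\tilde\phi)$. Adding the bounds for the other modality yields
$$\mathbb E\|(H_t-H)\Theta\|_*^2\lesssim\frac\nu{A\tilde A}\|\Theta\|_*^2.$$
The mean update has norm at most $1+\eta\kappa$ in $\|\cdot\|_*$, and the noise is conditionally centered. Since $h\le1$, all iterates within the window have second moment $O(\|\Theta\|_*^2)$. Summing the $T_0$ orthogonal noise contributions proves the first claim.

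The mean update leaves $PW$ and $\tilde P\tilde W$ fixed. So these are martingales, and $\mathbb E\tilde Q$ is nondecreasing during the window. Summing $\eta^2$ times (7) gives (6). ∎

### D.2 Separating the Signal from the Initialization

Let $\Theta_j$ be the iterate after $j$ windows, and let $M_j=\bar M+F_j$ be the next window product. Start from
$$Z_0=V,\qquad X_0=V^\top\Theta_0,\qquad\Omega_0=\Theta_0-VX_0.$$
As long as $D_j=V^\top M_jZ_j$ is invertible, define
$$Z_{j+1}=M_jZ_jD_j^{-1},\qquad X_{j+1}=D_jX_j+V^\top M_j\Omega_j,\qquad\Omega_{j+1}=(I-Z_{j+1}V^\top)M_j\Omega_j.$$
These definitions preserve the identities
$$\Theta_j=Z_jX_j+\Omega_j,\qquad V^\top Z_j=I,\qquad V^\top\Omega_j=0.$$
Call window $j$ *good* if $\|F_jZ_j\|_*\le1/8$ and $\|F_j\Omega_j\|_*\le\|\Omega_j\|_*/8$.

**Lemma D.2.** *With probability at least $1-\delta/8$, all $J$ windows are good. While this is so,*
$$\|D_j^{-1}\|_{\rm op}\le\tfrac8{15},\qquad\|Z_{j+1}-V\|_*\le\tfrac14,\qquad\|\Omega_{j+1}\|_*\le\tfrac54\|\Omega_j\|_*.$$

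*Proof.* Suppose that $\|Z_j-V\|_*\le1/4$ and that window $j$ is good. Then $D_j=(I+\eta S)^{T_0}+V^\top F_jZ_j$ has smallest singular value at least $15/8$. Next,
$$Z_{j+1}-V=\big(\bar M(Z_j-V)+(I-VV^\top)F_jZ_j\big)D_j^{-1}$$
has seminorm at most $(\frac14+\frac18)\frac8{15}<\frac14$. Finally,
$$\Omega_{j+1}=\bar M\Omega_j+(I-VV^\top)F_j\Omega_j-(Z_{j+1}-V)V^\top F_j\Omega_j$$
has seminorm at most $(1+\frac18+\frac1{32})\|\Omega_j\|_*$.

By Lemma D.1 and Markov's inequality, a window that follows good windows fails with conditional probability $O(h)$. The total is $O(Jh)=O(L^2/(nA\tilde A))\le\delta/8$. ∎

On this event, $X_J=D_{J-1}\cdots D_0(X_0+Y)$ for some matrix $Y$. Both $Y$ and the event depend only on the data and $\Omega_0$. They are therefore independent of the standard Gaussian matrix $X_0$.

For each column of $X_0+Y$, the distance to the span of the other columns is below $t$ with probability at most $t$. The reciprocals of these distances are the row norms of the inverse. Hence $\|(X_0+Y)^{-1}\|_{\rm op}\le8K^{3/2}/\delta$, except with probability $\delta/8$.

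Also, $\mathbb E\|\Omega_0\|_*^2\le K(K+A\operatorname{tr}\Sigma+\tilde A\operatorname{tr}\tilde\Sigma)$. For large $C_0$, outside a further event of probability $\delta/8$,
$$\|\Omega_JX_J^{-1}\|_*\le(2/3)^J\|\Omega_0\|_*\,\|(X_0+Y)^{-1}\|_{\rm op}\le\frac1{4n}. \tag{8}$$

### D.3 Noise in the Image Encoder

Let $\mathcal G_j$ be the event that the first $j$ windows are good. Put
$$q=\max_{j<J}\mathbb E[Q(M_jZ_j);\mathcal G_j],$$
and define $\tilde q$ in the same way. Since $Q(Z_0)=0$ and $(8/15)^2<1/2$, we have $\mathbb E[Q(Z_j);\mathcal G_j]\le q/2$ for all $j\le J$. By (6),
$$q\le q/2+O(h)(\tilde A+\tilde q),\qquad\tilde q\le\tilde q/2+O(h)(A+q).$$
As $h$ is small, $q\lesssim h\tilde A+h^2A$. By Markov's inequality, $Q(Z_J)\le4q/\delta$ on $\mathcal G_J$, except with probability $\delta/8$.

Let $W'$ be the upper block of $\Theta_JX_J^{-1}=Z_J+\Omega_JX_J^{-1}$. Lemma D.2 and (8) give $\|U^\top W'-I/\sqrt2\|\le1/2$, so $\|(U^\top W')^{-1}\|_{\rm op}\le5$. The head $\Psi=X_J^{-1}(U^\top W')^{-1}$ satisfies
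$$W\Psi-U=PW'(U^\top W')^{-1}.$$
Therefore
$$\operatorname{Var}(\Psi^\top f-U^\top\phi)\lesssim\frac{Q(Z_J)+n^{-2}}A\lesssim\frac1\delta\Big(\frac L{nA^2}+\frac{L^2}{(nA\tilde A)^2}\Big).$$
The four failure probabilities sum to $\delta/2$. ∎

## E Converse: Proof of Theorem 4.5

For a uniform unit vector $v\in\mathbb R^p$, the even moments of $\sqrt p\,v_1$ are at most those of a standard Gaussian. Hence
$$\mathbb Ee^{tv_1}\le e^{t^2/(2p)},\qquad\mathbb Ee^{pv_1^2/4}\le\sqrt2. \tag{9}$$

**Part 1.** Fix the labels. Let $\mathsf P$ be the law of the $n$ captions, averaged over $\tilde\mu$, and let $\mathsf P_0$ be the standard Gaussian law. With an independent copy $\tilde\mu'$, Jensen's inequality and (9) give
$$\mathrm{KL}(\mathsf P\|\mathsf P_0)\le\log\mathbb E_{\mathsf P_0}\Big(\frac{d\mathsf P}{d\mathsf P_0}\Big)^2=\log\mathbb Ee^{n\langle\tilde\mu,\tilde\mu'\rangle}\le\frac{n^2s^4}{2\tilde d}\le2(n\tilde A)^2. \tag{10}$$
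The mutual information is at most the average of the left side over the labels. It is also at most $n\log2$.

**Part 2.** The images are independent of $u$, and the captions depend on $(u,x_{1:n})$ only through the labels. Thus
$$I(u;x_{1:n},\tilde x_{1:n})\le I(y_{1:n};\tilde x_{1:n})\le2n_{\rm eff}.$$
Let $\Gamma$ be the posterior mean of $uu^\top$, with top unit eigenvector $v$. Apply the Donsker–Varadhan inequality to the posterior and the prior, with test function $d\langle v,u\rangle^2/4$. By (9),
$$\tfrac d4\,\mathbb E\|\Gamma\|_{\rm op}\le2n_{\rm eff}+\log\sqrt2.$$

Expand $\operatorname{sign}=\sum_{k\ge1}c_kH_k$ in orthonormal Hermite polynomials, so that $\sum c_k^2=1$. The Hermite coefficient tensors $T_k$ of $h$ satisfy
$$\mathbb E_x[h(x)H_k(\langle u,x\rangle)]=\langle T_k,u^{\otimes k}\rangle,\qquad\sum_k\|T_k\|^2\le1.$$
By Cauchy–Schwarz,
$$(\mathbb E_x[yh(x)])^2\le\sum_{k\ge1}\|T_k(u,\cdot,\dots,\cdot)\|^2.$$
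The posterior mean of the right side is at most $\|\Gamma\|_{\rm op}$, which proves the bound. For a single-modal algorithm the mutual information is zero, and the same argument gives $2/d$.

**Part 3.** Let $\mathsf D_i$ be the expected divergence from $\mathcal N(0,I)$ of the law of $\tilde x_i$, given $y_i$ and the previous labeled captions. Convexity and exchangeability show that $\mathsf D_i$ is nondecreasing in $i$. The chain rule and (10), applied to $2n$ captions, give
$$n\mathsf D_{n+1}\le\sum_{i\le2n}\mathsf D_i\le8n^2\tilde A^2.$$
The conditional mutual information in the statement is at most $\mathsf D_{n+1}$. ∎

## F Noise Memorization: Proof of Proposition 4.6

The $n\times\tilde d$ caption matrix $\tilde X$ is a standard Gaussian matrix plus a matrix of operator norm $\sqrt n$. Since $n/\tilde d\to0$, we have $\|\tilde X\tilde X^\top/\tilde d-I\|_{\rm op}\to0$ in probability.

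Let $X_c$ be the centered matrix of image features, and put $\hat C=X_c^\top\tilde X/(n-1)$. Then, in probability,
$$\frac n{\tilde d}\,\hat C\hat C^\top\to\operatorname{diag}(1,4).$$
The limit is the covariance of the images alone. In particular, the top eigenvector of $\hat C\hat C^\top$ converges to the nuisance direction.

Condition on the data. After $T$ limiting full-batch steps, the image weight $w$ is a centered Gaussian vector with covariance
$$\sum_{j=0}^T\binom{2T}{2j}\eta^{2j}(\hat C\hat C^\top)^j.$$
Its coordinate along the top eigenvector therefore has at least the variance of the other coordinate. So it is the larger of the two in absolute value with probability at least $1/2$. Thus $2|w_2|>|w_1|>0$ with probability at least $1/2-o(1)$. This is an open condition, so Lemma B.1 applies.

On this event, the four equally likely values of $f=w_1y+2w_2\zeta$ have alternating labels along the real line. Every threshold misclassifies at least one of them. ∎
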